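# The Price of Patience and Impatience in Delegated Data Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

Ananthakrishnan, Bates, Jordan and Haghtalab showed that delegating data collection through linear contracts costs a principal $\Theta(T^{3/4})$ regret over $T$ rounds, against a first-best rate of $T^{2/3}$. We determine how much of this gap other contracts can close. For an agent who discounts the future over a horizon of $\tau\le T$ rounds, the optimal regret among all test-based contracts with polynomially bounded payments is
$$\tilde\Theta\big(T^{3/4}\tau^{-1/8}+T^{2/3}+\tau^{3/4}\big).$$
Thus $T^{3/4}$ cannot be improved against a short-sighted agent or a fully patient one, yet the first-best rate is attainable for $T^{2/3}\le\tau\le T^{8/9}$. Our contract requires only an upper bound on the learning curve, which neither party needs to know exactly. When the agent knows his curve, a single menu is nearly optimal for every $\tau$ at once.

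## 1 Introduction

A firm that buys a classifier can deploy it, watch how it performs, and then order a better one. Its later contracts can therefore pay for improvements instead of paying for accuracy from scratch. *Can this make delegation as cheap as collecting the data oneself?*

Suppose that excess error $\epsilon$ takes $\epsilon^{-2}$ samples. To keep the agent sampling until then, the principal must pay about $\epsilon^{-3}$ per unit of accuracy. A linear contract pays this rate on all of the accuracy. Its regret is $T\epsilon+\epsilon^{-3}$, which is at best of order $T^{3/4}$. If the principal paid only for accuracy above a baseline within $O(\epsilon)$ of the optimum, her regret would be $T\epsilon+\epsilon^{-2}$, which gives $T^{2/3}$.

Each of the two information asymmetries studied by Ananthakrishnan et al. (2024) obstructs this plan.

- *Hidden action.* Tests are noisy and payments cannot be negative, so the baseline must leave room for noise. Longer testing reduces the noise but postpones payment. This obstacle is worst when the agent is impatient.
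- *Hidden state.* The principal does not know the optimal error, so she must set the baseline from earlier deliveries. The agent can hold back today and sell the difference as an improvement later. This obstacle is worst when he is patient.

We quantify both obstacles and give a contract that meets both limits.

### 1.1 Our results

**The optimal regret.** Let the agent's discount factor be $e^{-1/\tau}$. With excess error $n^{-1/2}$ from $n$ samples and one test point per round, Theorem 1 gives the following rates.

| Agent's horizon | Optimal regret | Binding obstacle |
|---|---|---|
| $1\le\tau\le T^{2/3}$ | $\tilde\Theta(T^{3/4}\tau^{-1/8})$ | hidden action |
| $T^{2/3}\le\tau\le T^{8/9}$ | $\Theta(T^{2/3})$ | cost of the samples |
| $T^{8/9}\le\tau\le T$ | $\Theta(\tau^{3/4})$ | hidden state |
| $T\le\tau\le\infty$ | $\Theta(T^{3/4})$ | hidden state |

The lower bounds allow randomization, menus, communication and arbitrary dependence on history. The upper bound allows the agent to hold any prior and to sample adaptively. The two differ by at most a factor $O((\log T)^{1/8})$, and only in the first row. Discounting alone gives no improvement: linear contracts with preset slopes have regret $\Omega(T^{3/4})$ for every $\tau$ (Appendix B.1).

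**Other error rates.** The theorem covers excess error $n^{-p}$ for all $p\in(0,1]$, and any number of test points per round. With one test point, some horizon permits the first-best rate if and only if $p\le1/\sqrt2$.

**Unknown patience.** One contract serves the entire first-best window. For agents who know their learning curves, Theorem 2 removes all knowledge of $\tau$ at the cost of a factor $O(\log^2T)$.

### 1.2 Related work

The closest work is Ananthakrishnan et al. (2024). We use their power-law model, test-based payments and regret benchmark. Their multi-round lower bound concerns linear contracts and an undiscounted agent with a low-regret guarantee. Our agent instead maximizes expected discounted utility, with no discounting as a special case. They also ask what happens when the error curve is only an upper bound that the agent refines as he works. Proposition 1 covers such agents. Saig et al. (2023, 2026) design contracts for one-shot delegation of learning and AI tasks.

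Delaying the use of an agent's responses to exploit his discounting is an idea from repeated pricing (Amin et al., 2013). Haghtalab et al. (2022) develop it for Stackelberg games, including unknown discount factors. Zuo (2024, 2026) studies non-myopic agents in contract design and in pricing with menus. The regret bounds in this literature grow with the agent's horizon. Ours first fall and then rise.

Paying for improvement over a current hypothesis, with a subsidized stake to cover losses, appears in Abernethy and Frongillo (2011). Comparing submissions with the best one so far also underlies the leaderboard of Blum and Hardt (2015).

The economic forces are classical. They are the ratchet effect (Freixas et al., 1985), unequal discounting (Opp and Zhu, 2015; Krasikov et al., 2020), and the conflict between informative evaluation and prompt payment (Hoffmann et al., 2021; Jeong et al., 2026). Our lower bounds adapt the mimicking argument of Baron and Myerson (1982) and Laffont and Tirole (1986), and the likelihood-ratio argument of Holmström (1979). Our contribution is the matching rates and the contracts that attain them.

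## 2 Model

An *environment* consists of a possibly random task, a class of classifiers and a sampling technology. The agent knows its law and may have private information about its realization. Let $\theta$ be the optimal error in the class, so that every available classifier has accuracy at most $A=1-\theta$. The principal starts with an arbitrary classifier from the class.

**Contracting protocol.** The principal commits to a contract, which is a possibly randomized rule for all her actions. Each round $t=1,\dots,T$ has three steps.

1. The parties may exchange messages. The agent privately buys $k_t\ge0$ samples and may submit a classifier.
2. The principal deploys a classifier she holds. She observes $m$ fresh independent test outcomes, each Bernoulli with mean equal to its accuracy.
3. She pays $w_t\ge0$.

Apart from messages, test outcomes are her only information about the task and the classifiers. Sample sizes are treated as real numbers.

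**Utilities.** An agent with *horizon* $\tau\in[1,\infty]$ has discount factor $\gamma=e^{-1/\tau}$. A *best response* maximizes $\mathbb E\sum_t\gamma^{t-1}(w_t-k_t)$ over adaptive strategies. If $\bar a_t$ is the deployed accuracy, the principal's regret is
$$R=\mathbb E\sum_{t=1}^T(A-\bar a_t+w_t).$$

**Error curves.** Fix $p\in(0,1]$. We assume that, at any time, $n$ fresh samples let the agent train a classifier whose expected excess error, given the task and the past, is at most $n^{-p}$. Agnostic learning of a VC class satisfies this with $p=1/2$, up to a constant. Constants in the error bound and the sampling cost can be absorbed into the units of samples and money. Reweighting payments changes $R$ by at most a constant factor. After this normalization, our implied constants depend only on $p$.

An environment is *state-aware* if the agent knows $\theta$ and the initial accuracy, and knows the accuracy of each submission before he pays for that round's samples.

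**Exact environments.** Our lower bounds use the exact power law of Ananthakrishnan et al. For $A\in[5/8,3/4]$, let $\mathcal E_A$ be the following state-aware environment. The initial accuracy is $1/2$, and an agent with $n$ samples in total can submit any accuracy in
$$\big[\,1/2,\ \max(1/2,\,A-n^{-p})\,\big].$$
The lower values correspond to training on part of his data.

We consider contracts that admit best responses in these environments. Ours do, because the agent then maximizes an upper semicontinuous function of finitely many choices from compact sets.

**First-best regret.** A principal who buys the samples herself in $\mathcal E_A$ has regret of order $\min_n(Tn^{-p}+n)=\Theta(T^{1/(p+1)})$.

Throughout, we write
$$r=\frac1p,\qquad \mu=\frac{r+1}{r+2}=\frac{p+1}{2p+1},$$
$$\Phi(\tau_-,\tau_+)=\frac{T^\mu}{(m\tau_-)^{(1-\mu)/2}}+T^{1/(p+1)}+\min(\tau_+,T)^\mu,$$
and $\Phi(\tau)=\Phi(\tau,\tau)$. We assume that $T$ exceeds a constant depending on $p$.

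## 3 Optimality of Ratchet Contracts

We first construct the contract and then show that it cannot be substantially improved. Complete proofs are in Appendix A.

**Duels.** A *duel of size $K$* compares a challenger with an incumbent. The principal deploys them alternately and pairs their test outcomes. A balance starts at $4K$, and each pair adds to it the challenger's outcome minus the incumbent's. The duel ends after $K^2$ pairs, or earlier if the balance reaches zero. It lasts at most $2\lceil K^2/m\rceil$ rounds.

The final balance $S$ is the *score*. The challenger *wins* if $S>4K$, and otherwise the incumbent wins. Stopping at zero keeps the score nonnegative and limits the damage from deploying a poor challenger.

**Lemma 1 (Duels).** *Let the challenger and incumbent have accuracies $a,b\le A$. For a cap $\Lambda\in(0,\infty]$, put $\phi(a,b)=\mathbb E[\min(S,\Lambda)]/K^2$.*

*(i) We have $\mathbb ES\le4K+K^2(A-b)$, and $\mathbb ES=4K$ if $a=b$. The expected excess error accumulated during the duel is at most $4K+2K^2(A-b)$.*

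*(ii) The less accurate classifier wins with probability at most $3e^{-K|a-b|}$. The winner's expected accuracy is at least $\max(a,b)-2/K$.*

*(iii) The function $\phi$ is nondecreasing and $3$-Lipschitz in $a$.*

*(iv) If $\Lambda\ge8K+K^2(A-b)$, then $\phi(A,b)-\phi(a,b)\ge\frac12\big(A-\max(a,b)\big)$.*

**The ratchet contract.** Suppose the principal knows that $\tau\in[\tau_-,\tau_+]$, where $\tau_-\ge1$. Set
$$H=\min(\tau_+,T),\qquad s=\lfloor\min(\tau_-,T/4)\rfloor,\qquad \kappa=\lfloor\sqrt{ms}\rfloor,$$
and, for $j\ge0$,
$$q_j=2^j\lceil H^{1/(r+2)}\rceil,\qquad K_j=\min(q_j,\kappa),\qquad c_j=q_j^{r+1},$$
$$P_j=c_j/K_j,\qquad L_j=\lceil4q_jP_j+(r+3)\tau_+\rceil.$$
Phase $j$ aims at excess error $1/q_j$, pays for improvement at rate $c_j$, and lasts $L_j$ rounds. It starts in round $t_j=1+\sum_{i<j}L_i$. The first incumbent is the initial classifier.

1. In round $t_j$ the agent submits a challenger. If he submits nothing, a copy of the incumbent is used.
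2. The principal runs a duel of size $K_j$. She pays $c_jS/K_j^2$ in round $t_j+2s-1$.
3. Immediately after that duel she runs an unpaid duel of size $q_j$. She announces its winner as the new incumbent and deploys it for the rest of the phase.

Phase $j$ is opened only if at least $4q_j^2+2s$ rounds remain. Otherwise the preceding phase continues to round $T$. Phase $0$ is opened for large $T$. Every opened phase has time for its duels and its payment, and the paid duel ends by the payment date.

**Proposition 1 (Upper bound).** *In every environment, for every $\tau\in[\tau_-,\tau_+]$ and every best response, the ratchet contract has regret $O(\Phi(\tau_-,\tau_+))$. Its total payment is always $O(T)$.*

*Proof sketch.* In phase $j$ the agent could buy $q_j^r$ samples, submit the result and stop working. Holding back earns a higher rate later, but the phases are long enough that all later rates together have present value at most $c_j/4$. The expected excess error after phase $j$ is therefore $O(1/q_j)$. Phase $0$ costs $O(H^\mu)$, and each later phase costs $O(P_j+H/q_j)$. These costs form two geometric series. ∎

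**Proposition 2 (Lower bounds).** *Fix any contract, a horizon $\tau$, and a best response in each $\mathcal E_A$. Let $R(A)$ be the resulting regret.*

*(a) Sampling cost: $R(3/4)=\Omega(T^{1/(p+1)})$.*

*(b) Hidden state: $\sup_AR(A)=\Omega(\min(\tau,T)^\mu)$.*

*(c) Hidden action: $R(3/4)=\Omega\big(T^\mu(m\tau)^{-(1-\mu)}\big)$. If the total payment never exceeds some $B\ge1$, then also*
$$R(3/4)=\Omega\Big(T^\mu\big(m\tau\log(mBT)\big)^{-(1-\mu)/2}\Big).$$

*Proof sketch.* For (b), low regret requires a small excess error $\epsilon$ within the agent's horizon. An agent whose task is easier by $\epsilon$ can make the same deliveries and save $\Omega(\epsilon^{-r})$. Summing over $\Omega(1/\epsilon)$ tasks gives an information rent of $\Omega(\epsilon^{-r-1})$.

For (c), take the first round in which the agent reaches excess error $\epsilon$, and let him slightly degrade all submissions from then on. His savings accrue at rate $\Omega(\epsilon^{-r-1})$. The likelihood of the next $i$ rounds of outcomes typically changes at rate about $\sqrt{mi}$, and discounting limits the effect to about $\sqrt{m\tau}$. The stakes must therefore be about $\epsilon^{-r-1}/\sqrt{m\tau}$. ∎

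Part (c) holds even when the principal knows $\theta$. Part (b) holds however many test points she has. Together the propositions give the following.

**Theorem 1 (Main result).** *Among contracts with total payment at most $T^2$, the optimal worst-case regret against an agent with horizon $\tau$ is*
$$O(\Phi(\tau))\qquad\text{and}\qquad\Omega\big(\Phi(\tau)/\log^{(1-\mu)/2}(mT)\big).$$
*If $m\tau=O(1)$ or $m\tau\ge T^{2p/(p+1)}$, it is $\Theta(\Phi(\tau))$, with or without the cap on payments.*

The last claim uses the uncapped bound in (c) when $m\tau=O(1)$. In the other case, the second term of $\Phi$ dominates the first. Any larger fixed power of $T$ could replace $T^2$.

## 4 Extensions

**When is the first-best rate attainable?** Let $m=1$. Comparing the three terms of $\Phi$ shows that the first-best rate is attained for
$$T^{2p/(p+1)}\le\tau\le T^{(2p+1)/(p+1)^2}.$$
This window is nonempty exactly when $2p^2\le1$. For larger $p$, every horizon loses a polynomial factor. At $p=1$, for example, the best regret over all horizons is $\tilde\Theta(T^{8/15})$, attained at $\tau=T^{4/5}$, while the first-best rate is $T^{1/2}$.

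### 4.1 Contracts for an unknown horizon

By Proposition 2, applied at $\tau_-$ and $\tau_+$, the ratchet contract is nearly minimax over its interval of horizons. A principal might want more, namely the rate $\Phi(\tau)$ for the true $\tau$, whatever it is. She can obtain this by asking the agent when he would like to be paid.

**Theorem 2 (One menu for all horizons).** *There is a contract depending only on $T,m,p$ with the following property. In every state-aware environment, for every $\tau\in[1,\infty]$ and every best response, its regret is $O(\Phi(\tau)\log^2T)$ and its total payment is almost surely $O(\Phi(\tau))$.*

*Proof sketch.* The agent names a round $s$, receives a fee proportional to $s^\mu$ in that round, and faces a ratchet contract tuned to $s$. The fee's present value peaks at $s=\Theta(\min(\tau,T))$. We cap the scores so that the other payments through round $t$ total $O(t^\mu)$. A large enough constant in the fee then forces a report within a constant factor of $\min(\tau,T)$. The caps preserve incentives because the incumbent stays near-optimal with high probability. ∎

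## 5 Conclusions

The rate $T^{3/4}$ is optimal at both extremes of patience, for different reasons. Between them, paying for improvements closes part or all of the gap to the first-best rate.

Our lower bounds concern exact power laws and test-based evaluation. We do not claim them for every fixed VC class, or for a principal who can inspect the training data. We leave open the logarithmic factors, the exact hidden-action term under unbounded payments, and the extension of Theorem 2 to agents who do not know their learning curves.

## References

- J. Abernethy and R. Frongillo. A collaborative mechanism for crowdsourcing prediction problems. *NeurIPS*, 2011.
- K. Amin, A. Rostamizadeh and U. Syed. Learning prices for repeated auctions with strategic buyers. *NeurIPS*, 2013.
- N. Ananthakrishnan, S. Bates, M. I. Jordan and N. Haghtalab. Delegating data collection in decentralized machine learning. *AISTATS*, 2024. arXiv:2309.01837.
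- D. Baron and R. Myerson. Regulating a monopolist with unknown costs. *Econometrica*, 1982.
- A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.
- X. Freixas, R. Guesnerie and J. Tirole. Planning under incomplete information and the ratchet effect. *Review of Economic Studies*, 1985.
- N. Haghtalab, T. Lykouris, S. Nietert and A. Wei. Learning in Stackelberg games with non-myopic agents. *EC*, 2022.
- F. Hoffmann, R. Inderst and M. Opp. Only time will tell: A theory of deferred compensation. *Review of Economic Studies*, 2021.
- B. Holmström. Moral hazard and observability. *Bell Journal of Economics*, 1979.
- J. Jeong, P.-Y. Su, S. S. Sastry and A. Aswani. Moral hazard in LTI dynamics: A hypothesis testing approach. arXiv:2605.00158, 2026.
- I. Krasikov, R. Lamba and T. Mettral. Implications of unequal discounting in dynamic contracting. Working paper, 2020.
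- J.-J. Laffont and J. Tirole. Using cost observation to regulate firms. *Journal of Political Economy*, 1986.
- M. Opp and J. Zhu. Impatience versus incentives. *Econometrica*, 2015.
- E. Saig, I. Talgam-Cohen and N. Rosenfeld. Delegated classification. *NeurIPS*, 2023.
- E. Saig, T. Garbuz, A. D. Procaccia, I. Talgam-Cohen and J. Tucker-Foltz. Adaptive contracts for cost-effective AI delegation. arXiv:2603.17212, 2026.
- S. Zuo. Harnessing the continuous structure: Utilizing the first-order approach in online contract design. arXiv:2403.07143, 2024.
- S. Zuo. The power of menus in dynamic pricing: Optimal regret and equivalence results. arXiv:2604.24093, 2026.

## A Omitted proofs

Put $\pi_t=\gamma^{t-1}(1-\gamma)$ for $t<T$, and $\pi_T=\gamma^{T-1}$. Then $\sum_{u\ge t}\pi_u=\gamma^{t-1}$, so every sequence $(f_t)$ satisfies
$$\sum_t\gamma^{t-1}f_t=\sum_t\pi_t(f_1+\dots+f_t).\tag{1}$$

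### A.1 Proof of Lemma 1

Let $N=K^2$ and $\Delta=a-b$. Generate all $N$ steps $\xi_u=Y_u-Y'_u$, including those after the duel stops. They are independent, lie in $[-1,1]$, and have mean $\Delta$ and variance at most $1/2$. Let $\nu$ be the number of steps used. Raising the unstopped path of the balance pointwise cannot lower the score.

If $\Delta>0$, Hoeffding's lemma gives $\mathbb Ee^{-2\Delta\xi_u}\le1$. By optional stopping,
$$\Pr(\text{a balance started at }i\text{ reaches }0)\le e^{-2\Delta i}.\tag{2}$$

**(i)** Wald's identity gives $\mathbb ES=4K+\Delta\,\mathbb E\nu$, which proves the first two claims. Since $S\ge0$, it also gives $(b-a)\mathbb E\nu\le4K$. Each classifier is deployed for at most $\nu$ rounds. The expected excess error is therefore at most
$$\big(2(A-b)+(b-a)\big)\mathbb E\nu\le2N(A-b)+4K.$$

**(ii)** Put $z=K|\Delta|$. The worse classifier can win only if the sum of all $N$ steps fails to have the sign of $\Delta$, or if $\Delta>0$ and the balance reaches zero. By Hoeffding's inequality and (2), this has probability at most $e^{-z^2/2}+e^{-8z}\le3e^{-z}$. The expected loss in accuracy is at most $3ze^{-z}/K\le2/K$.

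**(iii)** For $a\le a'$, couple the challenger's outcomes monotonically. The scores satisfy
$$0\le\min(S',\Lambda)-\min(S,\Lambda)\le S'-S.$$
This proves monotonicity, and reduces the Lipschitz claim to $\partial_a\mathbb ES\le3N$.

Let $v_n(i)$ be the expected score with starting balance $i$ and at most $n$ steps, and let $v=v_N$. Forcing $Y_u=1$ raises the path by at most one, and forcing $Y_u=0$ lowers it by at most one. Hence
$$\partial_a\mathbb ES=\sum_{u=1}^N\big(\mathbb E[S\mid Y_u=1]-\mathbb E[S\mid Y_u=0]\big)\le N\big(v(4K+1)-v(4K-1)\big).$$
We have $v(i)=i+\Delta\,\mathbb E_i\nu$, where $\mathbb E_i\nu$ is nondecreasing in $i$. If $\Delta\le0$, the last difference is therefore at most $2$.

If $\Delta>0$, we claim that each $v_n$ is concave. This holds for $v_0(i)=i$. Given concavity of $v_n$, extend it concavely by $v_n(-1)=-v_n(1)$. Then $i\mapsto\mathbb Ev_n(i+\xi_1)$ is concave on $i\ge0$ and agrees with $v_{n+1}$ for $i\ge1$. Its value at zero is $\Delta v_n(1)\ge0=v_{n+1}(0)$. Lowering an endpoint preserves concavity, so the claim follows.

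By (2), $N-\mathbb E_K\nu\le Ne^{-2\Delta K}$. Concavity now gives
$$\frac{v(4K+1)-v(4K-1)}2\le\frac{v(4K+1)-v(K)}{3K+1}\le1+\frac{\Delta Ne^{-2\Delta K}}{3K}\le1+\frac1{6e}<\frac32.$$

**(iv)** By monotonicity we may assume $b\le a<A$. Couple challengers of accuracies $a$ and $A$ monotonically. Let $I_u$ indicate that their $u$th outcomes differ, so that $\mathbb EI_u=A-a$.

Let $\mathcal G$ be the event that the lower path stays positive and the upper path ends at or below $\Lambda$. The capped scores differ by at least $\mathbf 1_{\mathcal G}\sum_uI_u$.

Condition on $I_u=1$. The other steps keep their laws and have nonnegative means, while step $u$ has size at most one. For $\mathcal G$ to fail, a centered partial sum of the other steps must reach $3K$ in absolute value on one of the two paths. By Kolmogorov's inequality, this has probability at most $2(N/2)/(9K^2)=1/9$. The expected difference is thus at least $\frac89N(A-a)$. ∎

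### A.2 Proof of Proposition 1

Let $0,\dots,J$ be the opened phases, which do not depend on play. The definitions give
$$q_j\le q_j^r\le P_j\le c_j,\qquad 2P_j\le P_{j+1}\le2^{r+1}P_j.\tag{3}$$
Fix a best response. Let $a_j$ and $b_j$ be the accuracies of the challenger and incumbent at the start of phase $j$, and let $b_{J+1}$ be that of the final incumbent. Put
$$x_j=\mathbb E[A-b_j],\qquad y_j=\mathbb E[A-\max(a_j,b_j)].$$
We have $y_j\le x_j$, and Lemma 1(ii) gives $x_{j+1}\le y_j+2/q_j$. Iterating,
$$x_i\le y_j+4/q_j\qquad\text{for all }i>j.\tag{4}$$

**Incentives.** Let $\phi_j$ be the uncapped function of Lemma 1 for size $K_j$. By Lemma 1(i), the expected payment in phase $i$ is at most $4P_i+c_ix_i$. It is exactly $4P_i$ if the agent submits nothing.

Consider the strategy that follows the best response before round $t_j$. It then buys $q_j^r$ fresh samples, submits the resulting classifier, and never samples or submits again. That classifier's accuracy $a'$ satisfies $\mathbb E[A-a']\le1/q_j$. The pair $(A,b_j)$ has the same law under both strategies.

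Compare their utilities from round $t_j$ onward, valued at the payment date of phase $j$. The deviation's samples cost at most $e^2q_j^r$, because $s\le\tau$. Dropping the best response's sampling costs and cancelling the terms $4P_i$, optimality gives
$$c_j\,\mathbb E[\phi_j(a',b_j)-\phi_j(a_j,b_j)]\le e^2q_j^r+\sum_{i=j+1}^J\gamma^{t_i-t_j}c_ix_i.\tag{5}$$
Add and subtract $\phi_j(A,b_j)$ on the left. By Lemma 1(iii) and (iv), that side is at least $c_j(y_j/2-3/q_j)$. Since every $L_i\ge(r+3)\tau$,
$$\sum_{i>j}\gamma^{t_i-t_j}c_i\le c_j\sum_{l\ge1}(2^{r+1}e^{-r-3})^l\le c_j/4.$$
Substituting this and (4) into (5) yields
$$\frac{y_j}2-\frac3{q_j}\le\frac{e^2}{q_j}+\frac{y_j}4+\frac1{q_j}.$$
Therefore $y_j\le46/q_j$ and $x_{j+1}\le48/q_j$.

**Regret.** Phase $j$ has three costs.

- Its payment has mean at most $4P_j+c_jx_j$.
- Its duels cost at most $8q_j+4q_j^2x_j$, by Lemma 1(i).
- Even if extended, it lasts at most $\min(5L_j,T)=O(q_jP_j+H)$ rounds. The rounds after the duels thus cost $O(P_j+H/q_j)$.

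Since $x_0\le1$ and $r\ge1$, phase $0$ costs $O(c_0+H/q_0)=O(H^\mu)$. For $j\ge1$ we have $x_j\le96/q_j$, so by (3) phase $j$ costs $O(P_j+H/q_j)$. Summing,
$$R=O(H^\mu+P_J).$$

If $J=0$, then $P_J=O(H^\mu)$. Otherwise let $q=q_{J-1}$ and $P=P_{J-1}$, so that $qP\le L_{J-1}\le T$. There are two cases.

- If $q\le\kappa$, then $P=q^r\le T^{r/(r+1)}=T^{1/(p+1)}$.
- If $q>\kappa$, then $q^{r+2}\le T\kappa$, so $P=q^{r+1}/\kappa\le T^\mu\kappa^{-(1-\mu)}$.

When $\tau_-\le T/4$, we have $\kappa=\Theta(\sqrt{m\tau_-})$. Otherwise $T^\mu=O(H^\mu)$. In all cases $P_J\le2^{r+1}P=O(\Phi(\tau_-,\tau_+))$.

Finally, $S\le5K_j^2$, so phase $j$ pays at most $5c_j$. We have $c_0=O(T)$, and $c_{J-1}\le qP\le T$ when $J\ge1$. The total payment is therefore $O(T)$. ∎

### A.3 Proof of Proposition 2

We may assume that the regrets in question are finite. In $\mathcal E_A$, let $n_t=k_1+\dots+k_t$. Let $M_t$ be the highest accuracy the principal holds after the submission in round $t$, with $M_0=1/2$. Define $N_A(M)=(A-M)^{-r}$ for $M>1/2$, and $N_A(1/2)=0$. A best response with regret $R$ has three properties.

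**(F1)** *We have $n_t\ge N_A(M_t)$, with equality almost surely if $\tau<\infty$.*

The inequality is feasibility. Buying only the necessary samples changes nothing the principal sees. By (1), it strictly lowers any larger cost, since all $\pi_t>0$ when $\tau<\infty$.

**(F2)** *We have $\mathbb En_T\le\mathbb E\sum_tw_t\le R$. If total payments never exceed $B$, then $k_t\le B$ almost surely.*

The continuation utility $V_t=\mathbb E\sum_{u\ge t}\gamma^{u-t}(w_u-k_u)$ is nonnegative, because the agent can stop sampling. Hence
$$\mathbb E\sum_t(w_t-k_t)=V_1+(1-\gamma)\sum_{t\ge2}V_t\ge0.$$
On the event $k_t>B$, stopping would be strictly better.

**(F3)** *For every $t$, $\Pr(A-M_t\le2R/t)\ge1/2$.*

Each of the first $t$ rounds has excess error at least $A-M_t$. Apply Markov's inequality.

**Proof of (a).** Let $A=3/4$ and $\epsilon=2R/T$. If $\epsilon\ge1/8$, then $R\ge T/16$. Otherwise the three properties give $R\ge\epsilon^{-r}/2$, so $R=\Omega(T^{r/(r+1)})$.

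**Proof of (b).** Let $R=\sup_AR(A)$, $h=\lfloor\min(\tau,T)\rfloor$ and $\epsilon=2R/h$. If $\epsilon\ge1/8$, then $R\ge h/16$, so assume $\epsilon<1/8$.

Let $U(A)\ge0$ be the agent's optimal utility in $\mathcal E_A$. In $\mathcal E_{A+\epsilon}$, he can imitate the messages and accuracies of the best response in $\mathcal E_A$, while holding only $N_{A+\epsilon}(M_t)\le N_A(M_t)$ samples. The payments have the same law.

With probability at least $1/2$, we have $A-M_h\le\epsilon$. On this event every $t\ge h$ has $M_t>1/2$, and
$$N_A(M_t)-N_{A+\epsilon}(M_t)\ge\epsilon^{-r}-(2\epsilon)^{-r}\ge\epsilon^{-r}/2,$$
because $x^{-r}-(x+\epsilon)^{-r}$ decreases in $x$. Since $\sum_{t\ge h}\pi_t=\gamma^{h-1}\ge1/e$, identity (1) gives
$$U(A+\epsilon)\ge U(A)+\epsilon^{-r}/(4e).$$
Starting from $5/8$, apply this $\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$ times. The agent's utility is at most his expected total payment, so $R\ge\epsilon^{-r-1}/(64e)$. Thus $R=\Omega(h^\mu)$.

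**Proof of (c).** We may assume $\tau<\infty$. Let $A=3/4$ and $\epsilon=2R/T$, and again assume $\epsilon<1/8$. Let $\sigma$ be the first round with $M_\sigma\ge A-\epsilon$. By (F3), $\Pr(\sigma\le T)\ge1/2$.

Fix a round $t$ and $\delta\in(0,1)$. Consider the following deviation. The agent runs his original strategy as though all its intended actions were carried out. On the event $\{\sigma=t\}$, which he recognizes when choosing his action in round $t$, he replaces each intended accuracy $a$ from round $t$ onward by $a-\delta(a-1/2)$. He holds only the necessary number of samples, denoted $n_u^\delta\le n_u$.

Consider the record of intended actions, messages, test outcomes and payments through round $u$. Its law under the deviation has density
$$D_u=\prod(1-\delta z)$$
with respect to its original law. The product runs over the tests through round $u$. A test of an altered classifier with intended accuracy $a$ and outcome $Y$ contributes
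$$z=\frac{(a-1/2)(Y-a)}{a(1-a)},$$
and every other test contributes $z=0$. Under the original law these terms are martingale differences. Since $a\in[1/2,3/4]$, they satisfy $|z|\le1$. Let $Z_{t,u}$ be their sum through round $u$. It vanishes unless $\sigma=t\le u$.

By (1), the deviation changes the agent's utility by
$$\sum_{u\ge t}\gamma^{u-1}\mathbb E[(w_u-k_u)(D_u-1)]+\mathbb E\Big[D_T\sum_{u\ge t}\pi_u(n_u-n_u^\delta)\Big],\tag{6}$$
which is at most zero by optimality.

On $\{\sigma=t\}$, every $u\ge t$ has $M_u>M_{t-1}$. For small enough $\delta$, depending on the record, we therefore have $n_u^\delta=N_A(M_u-\delta(M_u-1/2))$. By (F1),
$$\lim_{\delta\downarrow0}\frac{n_u-n_u^\delta}\delta=r(A-M_u)^{-r-1}(M_u-1/2)\ge\frac{\epsilon^{-r-1}}8.$$
Divide (6) by $\delta\gamma^{t-1}$ and let $\delta\downarrow0$. Dominated convergence applies to the first term, by (F2), and Fatou's lemma applies to the second. We obtain
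$$\frac{\epsilon^{-r-1}}8\Pr(\sigma=t)\le\sum_{u\ge t}\gamma^{u-t}\,\mathbb E[(w_u-k_u)Z_{t,u}].$$
Summing over $t$,
$$\frac{\epsilon^{-r-1}}{16}\le\sum_{t\le u}\gamma^{u-t}\,\mathbb E\big[(w_u+k_u)\,|Z_{t,u}|\,\mathbf 1_{\sigma=t}\big].\tag{7}$$

We have $|Z_{t,u}|\le m(u-t+1)$. Also $(i+1)\gamma^i\le\tau$ for all $i\ge0$, and $\mathbb E\sum_u(w_u+k_u)\le2R$. The right side of (7) is thus at most $2m\tau R$. This gives $R^{r+2}=\Omega(T^{r+1}/(m\tau))$, which is the first claim.

Now suppose total payments never exceed $B$, and put $\lambda=\ln(4mBT^3)$. By Azuma's inequality, except with probability $2e^{-\lambda}$,
$$\gamma^{u-t}|Z_{t,u}|\le\gamma^{u-t}\sqrt{2m(u-t+1)\lambda}\le\sqrt{2m\tau\lambda}.$$
By (F2), the exceptional events contribute at most $T^2\cdot2B\cdot mT\cdot2e^{-\lambda}=1$ to (7). Hence
$$\epsilon^{-r-1}/16\le2R\sqrt{2m\tau\lambda}+1.$$
The left side is at least $4$. Therefore $R^{r+2}=\Omega(T^{r+1}/\sqrt{m\tau\lambda})$, which is the second claim. ∎

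### A.4 Proof of Theorem 2

Put $\ell=\lceil\ln T\rceil$ and $C=7+6e^{10}$. At the start, the agent names an integer $s\in[1,T/4]$. He receives a fee $Fs^\mu$ in round $s$, where the constant $F$ is chosen below. The principal runs the ratchet contract with $\tau_-=s$ and $\tau_+=32s$, with three changes.

1. The unpaid duel has size $2\ell q_j$.
2. Phase $j$ lasts $4\ell^2L_j$ rounds. It is opened only if at least $10\ell^2q_j^2+2s$ rounds remain.
3. For $j\ge1$, the paid score is capped at $(8+2C)K_j$.

**The report.** Phase $0$ pays at most $5c_0=O(s^\mu)$, in round $2s$. A phase $j\ge1$ pays $O(P_j)=O(P_{j-1})$, and does so after round $q_{j-1}P_{j-1}$. The inequality $P_{j-1}\le q_{j-1}^{r+1}$ implies $P_{j-1}\le(q_{j-1}P_{j-1})^\mu$. By the geometric growth in (3), the payments through round $t$, excluding the fee, are always at most $Gt^\mu$. Here $G$ depends only on $p$.

Let $\bar\tau=\min(\tau,T/4)$. The weights $\pi_t$ sum to one, and
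$$\sum_tt\pi_t=\sum_t\gamma^{t-1}\le\min(T,2\tau)\le4\bar\tau.$$
By (1) and Jensen's inequality, the payments other than the fee have present value at most $4G\bar\tau^\mu$.

Set $F=48G$. Naming $\lfloor\bar\tau\rfloor$ and doing no work earns at least $F\bar\tau^\mu/(2e)$. An optimal report $s=u\bar\tau$ must therefore satisfy
$$u^\mu\gamma^{s-1}\ge\frac1{2e}-\frac1{12}>\frac1{10}.$$
Since $\mu\ge2/3$, this forces $u>1/32$. If $u>1$, then $\bar\tau=\tau$ and $ue^{1-u}>1/10$, which forces $u<5$. Thus, almost surely,
$$\bar\tau/32\le s\le5\bar\tau.\tag{8}$$

**Incentives.** Condition on such a report, and value everything at the start of phase $j$. That phase's payment is multiplied by a discount of at least $e^{-10}$.

All later payments are worth at most $1$. If $\tau>T/4$, then (8) gives $4\ell^2L_0>T$, so there are none. Otherwise $\tau\le32s$. The later payments then total $O(T)$, and each is multiplied by a discount of at most $e^{-16\ell^2}$.

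Suppose that $j=0$ or $A-b_j\le2C/q_j$. Since $K_j\le q_j$, the cap satisfies the condition of Lemma 1(iv). We claim that, almost surely on this event,
$$A-\max(a_j,b_j)\le(C-1)/q_j.\tag{9}$$
A state-aware agent knows when his intended submission would violate (9). In that case he can instead buy $q_j^r$ samples, submit accuracy at least $A-1/q_j$, and stop sampling. By Lemma 1(iii) and (iv), he gains at least
$$e^{-10}c_j\Big(\frac{C-1}{2q_j}-\frac3{q_j}\Big)-q_j^r-1=2q_j^r-1>0.$$
This proves the claim.

**Regret.** By Lemma 1(ii), an unpaid duel loses more than $1/q_j$ in accuracy with probability at most $3T^{-2}$. Induction using (9) shows that, with probability at least $1-3/T$,
$$A-b_{j+1}\le C/q_j=2C/q_{j+1}\qquad\text{for every opened phase }j.$$
Since $q_j\le T$, it follows that $x_{j+1}=O(1/q_j)$.

The regret calculation of A.2 now applies, with the duel costs and phase lengths multiplied by $O(\ell^2)$. Together with the fee and (8), it gives regret $O(\ell^2\Phi(\tau))$. The total payment is almost surely $O(s^\mu+P_J)=O(\Phi(\tau))$. ∎

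## B Miscellaneous results and discussions

### B.1 Linear contracts do not benefit from discounting

Suppose that round $t$ pays $\rho_t$ times the test accuracy of that round's submission, or of the initial classifier if there is none. The slopes $\rho_t\ge0$ are fixed in advance. Let $\rho=\sum_t\rho_t$. In $\mathcal E_{3/4}$, all accuracies are at least $1/2$, so $R\ge\rho/2$. As before, assume $\epsilon=2R/T<1/8$.

The agent's utility is the expectation of a fixed function of his purchases and accuracies, so a best response is supported on optimal sequences. By (F3), some optimal sequence first reaches $A-\epsilon$ in a round $t$. Lower its accuracies from then on by a small $\delta$, truncating at $1/2$.

This saves at least $\gamma^{t-1}\delta(\epsilon^{-r-1}-o(1))$ and forfeits at most $\gamma^{t-1}\delta\rho$. Hence $2R\ge\rho\ge\epsilon^{-r-1}$, and $R=\Omega(T^\mu)$ for every $\tau$ and $m$.

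### B.2 An unknown target distribution

In the multi-round model of Ananthakrishnan et al., the agent knows only that the target is one of a fixed number $Q$ of distributions that he can sample. For $p=1/2$ and $\tau_-\ge T^{2/3}$, Proposition 1 extends to that model, with constants depending on $Q$. This range includes the whole first-best window in the table.

Let the agent submit $Q$ classifiers per phase. Select the challenger among them by $Q-1$ unpaid duels of size $q_j$. Add $2Qq_j^2$ rounds to the phase length, the opening requirement and the payment delay.

These rounds add $O(Qq_j^2)=O(QP_j)$ regret. Since $q_j^3=O(T)$, the added delay is $O(Q\tau_-)$, and the gaps between payment dates only grow. In the deviation behind (5), the agent now trains on $q_j^2$ samples from each distribution. By Lemma 1(ii), the resulting challenger has expected excess error at most $2Q/q_j$. The proof in A.2 therefore holds with different constants.
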